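# When Finitely Many Models Are Not Enough: Limits of the Saddle Point Condition for Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust POMDP (RPOMDP) defines a game between an agent and nature, who randomizes over finitely many models from an uncertainty set. Bovy, Suilen, Junges and Jansen proved that this game satisfies a saddle point condition for every finite horizon. We study how far this extends when nature moves first and its choice stays fixed, for compact uncertainty sets and affine transitions. 1) The condition fails for reachability. In a blind RPOMDP with one interval-valued probability, the robust value is at most $\varepsilon$, yet a set of models has value one exactly when it is Lebesgue null. 2) In a graph-preserving RPOMDP with $k$ variables, nature plays near-optimally at horizon $K$ with $O(K^{k/2})$ models. For each $k\ge2$, a fixed non-rectangular RPOMDP requires this many. 3) The condition does hold for reachability in fully observable, graph-preserving models with convex uncertainty, and convexity cannot be dropped. 4) For Büchi objectives, it fails even if nature may use any Borel prior.

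## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that acts without seeing the state. In a *robust* POMDP (RPOMDP), the transition probabilities are only known to lie in an uncertainty set, and the agent optimizes its worst-case performance. The fully observable case is the robust MDP (RMDP) [Iyengar, 2005; Wiesemann et al., 2013].

Bovy et al. [2024] give RPOMDPs a game semantics. Nature resolves the uncertainty, and the *stickiness* of the model says whether it may revise its choices. Under zero stickiness it chooses anew in every step. Under full stickiness its first choice is final. Nature may randomize, with finite support. Their existence theorem establishes the *saddle point condition* $\sup\inf=\inf\sup$ for every finite horizon.

Under full stickiness, this condition has an algorithmic meaning. It says that the robust value is the infimum of the values of the *finite* subsets of the uncertainty set. It therefore justifies discretizing that set and solving a multi-environment POMDP [Bovy et al., 2025; Brice et al., 2026]. How many models does this take as the horizon grows? And does any finite number suffice for reachability, a standard objective for RPOMDPs with interval uncertainty [Suilen et al., 2020]?

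**Contributions.** The following results assume full stickiness, nature moving first, a compact uncertainty set, and transitions that are affine in the variables.

1. **The saddle point condition fails for reachability.** We construct a blind, graph-preserving RPOMDP with one interval-valued probability and robust value at most $\varepsilon$. A subset of the interval has value one if and only if it is Lebesgue null (Theorem 1). Every grid and every finite sample thus reports value one.
2. **Nature needs order $K^{k/2}$ models.** In graph-preserving RPOMDPs with $k$ variables, this many suffice for any fixed error at horizon $K$. For each $k\ge2$, we give a non-rectangular RPOMDP, independent of $K$, in which a small constant fraction of this number leaves an error of almost one (Theorem 2).
3. **Convex RMDPs have no gap.** The condition holds for reachability in all graph-preserving RMDPs with convex uncertainty, rectangular or not (Theorem 3). It can fail for a finite union of polytopes (Proposition 1).
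4. **Continuous priors are only a partial repair.** They restore the condition for reachability (Proposition 2), but not for Büchi objectives (Theorem 4).

Full proofs are in Appendices A–D.

## 2 Preliminaries

We write $\Delta(X)$ for the finitely supported distributions on $X$, $|Y|$ for the Lebesgue measure of $Y\subseteq\mathbb R^k$, and TV for total variation distance. A *dyadic interval* has the form $[i2^{-l},(i+1)2^{-l}]\subseteq[0,1]$.

### 2.1 Robust POMDPs

**Definition 1 (RPOMDP).** An RPOMDP has finite sets $S$ and $A$ of states and actions, an initial state $s_I$, and deterministic observation functions for the agent and for nature. It also has an uncertainty set $U\subseteq\mathbb R^k$ of assignments to $k$ variables, and a transition function $T(u)\colon S\times A\to\Delta(S)$ for each *model* $u\in U$. Throughout, $U$ is nonempty and compact, and $T$ is affine in $u$.

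An RPOMDP is *graph-preserving* if the support of each $T(u)(s,a)$ does not depend on $u$. It is *blind* if the agent has only one observation. It is an RMDP if the agent observes the state.

**Policies.** An agent policy $\pi$ maps the agent's histories to distributions over actions. A nature policy $\theta$ maps nature's histories to $\Delta(U)$. Nature sees the agent's earlier actions, and also the current one if the agent moves first.

Unless stated otherwise, *stickiness is full and nature moves first*. A nature policy is then a *finite prior* $\theta\in\Delta(U)$, from which one model is drawn for the whole play.

### 2.2 Values

Let $P^\pi(u)$ be the probability of reaching an absorbing state $\mathsf{goal}$ in model $u$. For a nonempty $X\subseteq U$ and a Borel probability measure $\mu$ on $U$, put
$$V(X)=\sup_\pi\inf_{u\in X}P^\pi(u),\qquad B(\mu)=\sup_\pi\int P^\pi\,d\mu .$$
A subscript $K$ means that the goal must be reached within $K$ steps.

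The *lower value* $\underline V$ is the $\sup_\pi\inf_\theta$ of the reachability probability, and the *upper value* $\overline V$ is its $\inf_\theta\sup_\pi$. The saddle point condition is $\underline V=\overline V$.

For finite $F\subseteq U$, the vectors $(P^\pi(u))_{u\in F}$ form a convex set by Kuhn's theorem [Kuhn, 1953]. The minimax theorem then gives $V(F)=\min_{\theta\in\Delta(F)}B(\theta)$. Hence
$$\underline V=V(U),\qquad \overline V=\inf_{\theta\in\Delta(U)}B(\theta)=\inf_{F\subseteq U\text{ finite}}V(F).\tag{1}$$
Bounded reachability is a finite horizon reward objective. So Theorem 3 of Bovy et al. [2024] gives
$$V_K(U)=\inf_{\theta\in\Delta(U)}B_K(\theta)\quad\text{for every }K.\tag{2}$$

*Remark 1.* Our counterexamples work for either order of play. The winning policies can all begin with one fixed action, and our upper bounds use a nature that ignores this action.

## 3 A Counterexample for Reachability

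**Theorem 1 (Exactly the null sets have value one).** *Let $I\subset(0,1)$ be a closed interval of positive length, and let $\varepsilon>0$. There is a blind RPOMDP with a single uncertain state-action pair, whose two successors have probabilities $p$ and $1-p$ for $p\in U=I$, such that:*

1. *$V(I)\le\varepsilon$;*
2. *a nonempty set $X\subseteq I$ has $V(X)=1$ if and only if it is Lebesgue null.*

*In particular, $\underline V\le\varepsilon$ and $\overline V=1$. All other probabilities are rational, and the numbers of states and actions do not depend on $I$ or $\varepsilon$.*

This RPOMDP is $(s,a)$-rectangular and graph-preserving, and its interval may be arbitrarily narrow. Its game has no $\eta$-Nash equilibrium for $\eta<(1-\varepsilon)/2$. A single policy wins with probability at least $1-\varepsilon$ for all rational $p\in I$ at once.

The construction lets the agent place repeated bets on the value of $p$.

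**Lemma 1 (Trials).** *For every integer $D\ge1$ there is a blind RPOMDP of the above form, defined for $p\in[0,1]$, with absorbing states $\mathsf{goal}$ and $\mathsf{fail}$ and the following properties. Its numbers of states and actions do not depend on $D$. Every action sequence splits uniquely into finite blocks, called trials, and possibly an infinite remainder during which neither absorbing state is entered.*

*A trial $w$ started in $s_I$ ends in $\mathsf{goal}$ with probability $\mathrm{win}_w(p)$, in $\mathsf{fail}$ with a probability $\mathrm{loss}_w>0$ that does not depend on $p$, and otherwise in $s_I$. Moreover:*

- *(a) every trial satisfies $\int_0^1\mathrm{win}_w(p)\,dp\le\frac2D\,\mathrm{loss}_w$;*
- *(b) for every dyadic interval $J$, some trial satisfies $\mathrm{win}_w(p)\ge\mathrm{loss}_w/(6D|J|)$ for all $p\in J$.*

We outline the argument here and give the details in Appendix A.

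*Proof sketch for Theorem 1.* By repeating the trial in (b), the agent wins on $J$ at a risk proportional to $|J|$. A null set has a cover of arbitrarily small total length, so it can be won at arbitrarily small risk. By (a), no bet offers better odds than this, up to a constant factor. This rules out value one on sets of positive outer measure. Taking $D$ large bounds $V(I)$. ∎

*Remark 2.* The bound $\varepsilon$ cannot be replaced by zero. If the goal is reachable in a graph-preserving RPOMDP, then uniformly random play reaches it with probability bounded away from zero on $U$.

*Remark 3.* For a fixed finite-state controller, $P^\pi$ is continuous on $I$, so fine grids evaluate it correctly. The gap arises when the policy is optimized for the grid.

## 4 How Many Models Does Nature Need?

By (2), finite priors suffice for each horizon. Theorem 1 implies that their size need not stay bounded. Let $N_\eta(K)$ be the least number of atoms of a prior $\theta$ with $B_K(\theta)\le V_K(U)+\eta$.

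**Theorem 2 (Support size).**

1. *For every graph-preserving RPOMDP with $k$ variables and every $\eta>0$, we have $N_\eta(K)=O(K^{k/2})$.*
2. *Let $k\ge2$ and $0<\varepsilon<1/2$. There are a graph-preserving RPOMDP, with a $k$-dimensional box as uncertainty set, and a constant $c>0$ such that $V(U)\le\varepsilon$, while $B_K(\theta)\ge1-\varepsilon$ for every $K$ and every $\theta$ with at most $cK^{k/2}$ atoms.*

*The second RPOMDP therefore has $N_\eta(K)=\Theta(K^{k/2})$ for all $0<\eta<1-2\varepsilon$.*

The variables of this RPOMDP are shared between states, so it is non-rectangular. Its size and the constant $c$ depend on $k$ and $\varepsilon$, and we do not bound them.

*Proof sketch (details in Appendix B).* For the upper bound, we round a prior to a net of mesh $O(K^{-1/2})$.

For the lower bound, the agent is shown matrices $g_1,\dots,g_d$ of determinant one, close to the identity. It receives noisy measurements of $g_xu$ for a hidden label $x$, and must guess $x$. Under the uniform prior, even the exact point $g_xu$ is of little use.

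At the resolution available to the agent, a prior with $N$ atoms occupies volume $O(NK^{-k/2})$. A spectral gap theorem of Boutonnet et al. [2017] supplies random matrices that move any density with small support to nearly disjoint positions. The measurements then reveal $x$. ∎

## 5 When the Saddle Point Condition Holds

### 5.1 Full Observability

In a non-rectangular RMDP, the agent can learn some probabilities to arbitrary precision and use them to infer others. Against a finite prior, one exactly learned probability may identify the whole model. For convex uncertainty, nature can nevertheless make do with finite priors.

**Theorem 3 (Convex RMDPs).** *In every graph-preserving RMDP with a convex uncertainty set, $\underline V=\overline V$.*

*Proof sketch (details in Appendix C).* We let the agent know the exact probabilities inside each end component that it has visited. By compactness, good policies for all finite sets combine into one good plan for $U$. This plan need not be measurable in $u$. We average it over small translations using an invariant mean, which convexity allows. The result is continuous in $u$, so the agent can follow it using estimates. ∎

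**Proposition 1 (Convexity is needed).** *For every $\varepsilon>0$ there is a graph-preserving RMDP whose uncertainty set is a finite union of polytopes, with $\underline V\le\varepsilon$ and $\overline V\ge1-\varepsilon$.*

The proof adapts the construction of Theorem 2; see Appendix B.3.

### 5.2 A Stronger Nature

The reachability gap also closes if nature may revise its choice, or may randomize continuously. Both facts follow from standard compactness arguments.

**Proposition 2.** *Consider any RPOMDP with a reachability objective.*

1. *Under zero stickiness and either order of play, $\underline V=\overline V$.*
2. *Under full stickiness with nature first, some Borel prior $\mu$ satisfies $B(\mu)=V(U)$.*

In Theorem 1 with $\varepsilon<1$, such a prior cannot be singular, because every singular prior has $B(\mu)=1$.

A *Büchi* objective asks the agent to visit a set of accepting states infinitely often. With $V$ and $B$ defined accordingly, even Borel priors do not suffice.

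**Theorem 4 (Büchi objectives).** *For every $\varepsilon>0$ there is a blind, graph-preserving RPOMDP with a Büchi objective and one variable $p\in[\frac14,\frac12]$, shared by two state-action pairs, such that $V(U)\le\varepsilon$ and $B(\mu)=1$ for every Borel prior $\mu$.*

*Proof sketch (details in Appendix D).* A first phase lets the agent win for all $p\le\frac12-r$, with $r>0$ of its choice. This win counts only if the phase ends. A second phase lets it win on a null set, such as $\{\frac12\}$. Any prior gives little mass to $(\frac12-r,\frac12)$ for small $r$, but every policy loses somewhere near $\frac12$. ∎

## 6 Related Work

### 6.1 Classification of Saddle Point Results

Table 1 places our results next to the finite horizon theorem. Bovy et al. [2024] also ask about discounted objectives, which we do not treat.

| Objective | Stickiness | Class | Saddle point condition |
|---|---|---|---|
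| Finite horizon | Any | RPOMDPs | Holds [Bovy et al., 2024] |
| Reachability | Zero | RPOMDPs | Holds (Prop. 2) |
| Reachability | Full | Convex graph-preserving RMDPs | Holds (Thm. 3) |
| Reachability | Full | Graph-preserving RMDPs | Can fail (Prop. 1) |
| Reachability | Full | Blind, one interval | Can fail (Thm. 1) |
| Büchi | Full | Blind, one variable | Can fail, even with Borel priors (Thm. 4) |

*Table 1: The saddle point condition when nature randomizes with finite support.*

### 6.2 Further Related Work

Li and Zhou [2026] prove strong duality over Borel priors for static RMDPs with finite horizon or discounted rewards. They leave error bounds for discretizing the uncertainty set to future work. Bordais and Raskin [2026] compare prior-based and worst-case semantics for parity objectives with finitely many environments. Latha et al. [2026] relate $\omega$-regular RPOMDPs to finite games under polytopic uncertainty and zero stickiness. Our counterexamples combine a static nature, a continuum of models and an undiscounted objective, and so lie outside these settings.

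Infinite games without a value are classical [Sion and Wolfe, 1957]. Here the payoff must be generated by finitely many states. Repeating a trial that rarely gives a verdict is an idea of Freivalds [1981]. Gimbert and Oualhadj [2010] use it for the value-one problem of probabilistic automata, and the first phase in Theorem 4 is a variant of their gadget. Baier et al. [2012] show that probabilistic Büchi acceptance depends on exact probabilities. Describing null sets through bets goes back to Ville [1939]. Lemma 1 realizes such bets, at all scales, in one finite automaton.

Theorem 2 uses the restricted spectral gap of Boutonnet et al. [2017], which extends work of Bourgain and Yehudayoff [2013]. Our guessing game is inspired by the statistical paradoxes of non-amenable groups [Stone, 1976]. The upper bound is the usual discretization of a smooth parametric family. The averaging in Theorem 3 is in the spirit of the Hunt–Stein theorem [Bondar and Milnes, 1981], applied to realization plans [von Stengel, 1996].

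## 7 Conclusion

Under full stickiness, restricting nature to finitely many models can change the reachability value from almost zero to one. For finite horizons and graph-preserving uncertainty in $k\ge2$ variables, the worst-case number of models has order $K^{k/2}$. We leave open the exact order for one variable and for rectangular uncertainty. We also do not know whether Theorem 3 holds without graph preservation.

## A The Counterexample for Reachability

### A.1 Weighted Automata

A function $f\colon\Sigma^*\to\mathbb Q_{\ge0}$ is *recognizable* if $f(\sigma_1\cdots\sigma_r)=\alpha A_{\sigma_1}\cdots A_{\sigma_r}\beta$ for nonnegative rational vectors $\alpha,\beta$ and matrices $A_\sigma$. By adding a state, we may take $\alpha$ to be the indicator of one initial state.

Indicators of regular languages are recognizable. Recognizable functions are closed under sums, pointwise products, concatenation products, and the star of a function that vanishes on the empty word [Berstel and Reutenauer, 2011, Chapter 1].

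The number of occurrences of a letter is recognizable with two states, and so is the value $\sum_i y_i2^{-i}\in[0,1)$ of a bit string $y$. We identify a bit string with its value.

### A.2 Proof of Lemma 1

**Weights.** Let $\Sigma=\{+,-,0,1,\mathtt a,\mathtt b,\#\}$. A *segment* is a word whose last letter is its only $\#$. For bit strings $y$ and integers $m,j\ge1$, define:

| Segment $x$ | $f_1(x)$ | $f_0(x)$ | $pf_1(x)+(1-p)f_0(x)$ |
|---|---|---|---|
| $+y\#$ | $1+y$ | $y$ | $p+y$ |
| $-y\#$ | $y$ | $1+y$ | $1-p+y$ |
| $\mathtt a^m\mathtt b^j\#$ | $mj$ | $mj$ | $mj$ |

Both functions vanish on all other words. They are recognizable, and $f_i(x)\le2^{\mathrm{len}(x)}$.

A word is *well formed* if, for some $n,m,j\ge1$, it equals
$$v=(+y_1\#)(-y_1'\#)\cdots(+y_n\#)(-y_n'\#)(\mathtt a^m\mathtt b^j\#).$$
For such a word, put $s_t=(1+y_t+y_t')/2\in[\frac12,\frac32]$ and
$$L(v)=D\,(m+j^2)\,(1+2^{m-n})\prod_{t=1}^n s_t^2 .$$
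For every other word, put $L(v)=D\,2^{\mathrm{len}(v)}$.

The function $L$ is recognizable. Indeed, the well-formed words are a regular language, $m$ and $j$ count letters, and $2^{m-n}$ and $2^{\mathrm{len}(v)}$ need one state each. The product of the $s_t^2$ is the star of the function $(+y\#)(-y'\#)\mapsto(1+y+y')^2/4$, concatenated with the indicator of the last segment. The factor $D$ affects only the final weights.

**The RPOMDP.** The actions are the letters of $\Sigma$, $\mathtt{toss}$ and $\mathtt{end}$. The states are $s_I$, $\mathsf{coin}$, $\mathsf{idle}$, the absorbing states $\mathsf{goal}$ and $\mathsf{fail}$, and the states of disjoint automata for $f_0$, $f_1$ and $L$. Choose a rational $\lambda>0$ small enough that the probabilities below sum to at most one for each state and action.

- From $s_I$, every action leads to $\mathsf{coin}$ or to the initial state for $L$, each with probability $\frac12$.
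- From $\mathsf{coin}$, $\mathtt{toss}$ leads to the initial state for $f_1$ with probability $p$, and to that for $f_0$ with probability $1-p$. The action $\mathtt{end}$ leads to $\mathsf{goal}$ with probability $\lambda$.
- In the automaton for $f_i$, a letter $\sigma\ne\#$ leads from $q$ to $q'$ with probability $\lambda A_\sigma(q,q')$. The letter $\#$ leads to $\mathsf{coin}$ with probability $\lambda(A_\#\beta)(q)$.
- In the automaton for $L$, a letter $\sigma$ leads from $q$ to $q'$ with probability $\lambda A_\sigma(q,q')$. The action $\mathtt{toss}$ keeps the state, and $\mathtt{end}$ leads to $\mathsf{fail}$ with probability $\lambda\beta(q)$.
- All remaining probability goes to $s_I$ under $\mathtt{end}$, and to $\mathsf{idle}$ under the other actions.

A *trial* $w$ consists of one arbitrary action, a finite *body* without $\mathtt{end}$, and then $\mathtt{end}$. Let $v$ be the body with all tosses deleted. If the body is $\mathtt{toss}\,x_1\cdots\mathtt{toss}\,x_r$ for segments $x_1,\dots,x_r$ with $r\ge0$, put
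$$W(p)=\prod_{i=1}^r\big(pf_1(x_i)+(1-p)f_0(x_i)\big).$$
Otherwise put $W=0$. By construction,
$$\mathrm{win}_w(p)=\tfrac12\lambda^{\mathrm{len}(v)+1}W(p),\qquad \mathrm{loss}_w=\tfrac12\lambda^{\mathrm{len}(v)+1}L(v),$$
and the remaining probability returns to $s_I$.

**Property (a).** We must show $\int_0^1W\le2L(v)/D$. If $v$ is not well formed, then $W\le2^{\mathrm{len}(v)}=L(v)/D$.

Now let $v$ be well formed and $W\not\equiv0$. With $z_t=(1+y_t'-y_t)/2$, we have
$$0\le(p+y_t)(1-p+y_t')=s_t^2-(p-z_t)^2\le s_t^2\,e^{-4(p-z_t)^2/9}.$$
Also $\sum_t(p-z_t)^2\ge n(p-\bar z)^2$, where $\bar z$ is the mean of the $z_t$. The Gaussian integral gives
$$\int_0^1W\le\frac{3mj}{\sqrt n}\prod_ts_t^2\le\frac32\sqrt{\frac mn}\,(m+j^2)\prod_ts_t^2 ,$$
where the second step uses $2\sqrt m\,j\le m+j^2$. Finally, $\sqrt{m/n}\le1+2^{m-n}$. This is clear for $m\le n$, and otherwise follows from $m/n\le1+m-n\le2^{m-n}$.

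**Property (b).** Let $J$ have center $z$ and length $1/j$. Take $n=m=j^2$, $y_t=1-z$ and $y_t'=z$, and toss before each segment. Then $s_t=1$, $z_t=z$ and $L(v)=4Dj^2$. For $p\in J$, Bernoulli's inequality gives
$$W(p)=j^3\big(1-(p-z)^2\big)^{j^2}\ge\tfrac34j^3\ge\frac{j}{6D}L(v).\qquad∎$$

### A.3 Proof of Theorem 1

Use Lemma 1 with $D\ge2/(\varepsilon|I|)$. A blind policy is a distribution over action sequences, and this distribution does not depend on $p$. For a fixed sequence, number its trials $t=1,2,\dots$. The probability of starting trial $t$ in $s_I$ is
$$q_t(p)=\prod_{i<t}\big(1-\mathrm{win}_i(p)-\mathrm{loss}_i\big).$$

**The robust value is small.** By (a), every action sequence satisfies
$$\int_0^1\sum_tq_t\,\mathrm{win}_t\le\frac2D\sum_t\mathrm{loss}_t\prod_{i<t}(1-\mathrm{loss}_i)\le\frac2D .$$
By Fubini's theorem, $\int_0^1P^\pi\le2/D$ for every policy. Hence $V(I)\le2/(D|I|)\le\varepsilon$.

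**Null sets have value one.** Let $X$ be null and $\zeta>0$. Cover $X$ by dyadic intervals $J_1,J_2,\dots$ of total length at most $\zeta^2$. Let $\ell_i$ be the loss probability of the trial that (b) gives for $J_i$. Its winning probability is at most one, so $\ell_i\le6D|J_i|$.

In stage $i=1,2,\dots$, play this trial $R_i=\lceil|J_i|/(\zeta\ell_i)\rceil$ times. The probability of ever reaching $\mathsf{fail}$ is at most
$$\sum_iR_i\ell_i\le\sum_i\big(|J_i|/\zeta+\ell_i\big)\le\zeta+6D\zeta^2.\tag{3}$$
For $p\in J_i$, the probability that stage $i$ has neither a win nor a loss is at most
$$\exp\!\big(-R_i\ell_i/(6D|J_i|)\big)\le e^{-1/(6D\zeta)}.\tag{4}$$
Both bounds tend to zero with $\zeta$. Thus $V(X)=1$.

**Only null sets have value one.** Let $V(X)=1$ and $0<\zeta<\frac14$. Choose $\pi$ such that the Borel set $Y=\{p\in[0,1]:P^\pi(p)>1-\zeta\}$ contains $X$. It suffices to show $|Y|\le16\zeta/D$, so assume $|Y|>0$.

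By Fubini's theorem, some action sequence has $\int_Y\sum_tq_t\,\mathrm{win}_t\ge(1-\zeta)|Y|$. Put $Q_t=\int_Yq_t$, which is nonincreasing in $t$. Winning and losing are disjoint events, so $\sum_t\mathrm{loss}_tQ_t\le\zeta|Y|$.

Call trial $t$ *early* if $Q_t\ge|Y|/2$. The loss probabilities of the early trials sum to at most $2\zeta$. By (a), these trials contribute at most $4\zeta/D$ to the winning integral. The other trials together contribute at most $Q_t<|Y|/2$, where $t$ is the first of them. Therefore $(1-\zeta)|Y|\le4\zeta/D+|Y|/2$, which gives the bound. ∎

## B Support Size

### B.1 The Upper Bound

By compactness and graph preservation, all nonzero transition probabilities are at least some $\alpha>0$. Relative entropy is bounded by the $\chi^2$-divergence, so there is $C>0$ with
$$\mathrm{KL}\big(T(u)(s,a)\,\|\,T(u')(s,a)\big)\le C\|u-u'\|^2$$
for all $s,a,u,u'$. The chain rule and Pinsker's inequality give, for every $\pi$,
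$$|P_K^\pi(u)-P_K^\pi(u')|\le\sqrt{CK/2}\,\|u-u'\|.$$
By (2), some finite prior has $B_K(\theta)\le V_K(U)+\eta/2$. Move its atoms to a net in $U$ of mesh $\eta/\sqrt{2CK}$ with $O(K^{k/2})$ points. This raises $B_K$ by at most $\eta/2$. ∎

### B.2 The Lower Bound

We use Corollary C of Boutonnet et al. [2017] for the dense subgroup $SL_k(\mathbb Q)$ of $SL_k(\mathbb R)$ and the homogeneous space $\mathbb R^k\setminus\{0\}$. In this case it reads as follows.

> *Let $k\ge2$, let $Q\subset\mathbb R^k\setminus\{0\}$ be compact, and let $\mathcal N$ be a neighborhood of the identity in $SL_k(\mathbb R)$. There are a finite nonempty $\Gamma\subset SL_k(\mathbb Q)\cap\mathcal N$ and a finite-dimensional space $E\subset L^2(Q)$ such that the operator*
> $$\mathcal Af=\frac1{2|\Gamma|}\sum_{g\in\Gamma}(f\circ g+f\circ g^{-1})$$
> *on $L^2(\mathbb R^k)$ satisfies $\|\mathcal Af\|_2\le\frac12\|f\|_2$ for all $f\in L^2(Q)$ orthogonal to $E$.*

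**Parameters.** Let $Q_i=[\frac12-\frac i{10},\frac12+\frac i{10}]^k$ for $i=1,2,3$. Choose integers $d\ge2^k/\varepsilon$ and $m$ with $d(9/16)^m\le\varepsilon/2$. Let $Z_r$ be uniform on $[-r,r]^k$.

Choose a symmetric neighborhood $\mathcal N$ so small that every product $g$ of at most $m$ of its elements satisfies
$$gQ_1\subseteq Q_2,\qquad gQ_2\subseteq Q_3,\qquad \mathrm{TV}(gZ_r,Z_r)\le\varepsilon/4 .$$
By scaling, the last condition does not depend on $r$. Take $\Gamma$, $E$ and $\mathcal A$ from the statement above, with $Q=Q_3$. Let $\nu$ be the law of a product of $m$ independent factors, each a uniform element of $\Gamma$ that is inverted with probability $\frac12$. Then $\mathbb E_{g\sim\nu}[f\circ g^{-1}]=\mathcal A^mf$.

**Lemma 2 (Small supports).** *There is $\beta>0$ such that $\|\mathcal A^mf\|_2\le(3/4)^m\|f\|_2$ whenever $f$ vanishes outside a subset of $Q_2$ of measure at most $\beta$.*

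*Proof.* Let $(e_i)$ be an orthonormal basis of $E$. Choose $\beta_0>0$ such that $\int_Y\sum_i|e_i|^2\le1/16$ whenever $|Y|\le\beta_0$. If $f$ vanishes outside such a set $Y\subseteq Q_3$, then by Cauchy–Schwarz its projection onto $E$ has norm at most $\|f\|_2/4$. Since $\mathcal A$ is a contraction, $\|\mathcal Af\|_2\le\frac34\|f\|_2$.

Put $\beta=\beta_0/(2|\Gamma|)^m$. For $f$ as in the lemma and $i\le m$, the function $\mathcal A^if$ vanishes outside a subset of $Q_3$ of measure at most $\beta_0$. We may therefore apply the estimate $m$ times. ∎

**The RPOMDP.** Let $U=Q_1$. Whatever the first action is, the first step draws independent matrices $g_x\sim\nu$ for $x\in\mathbb Z_d$. It also draws an independent uniform *label* $x\in\mathbb Z_d$. The state stores the matrices, the label and a bit, initially zero. The agent observes the matrices and the bit.

- The action $\mathtt{sense}_i$, for $1\le i\le k$, sets the bit to one with probability $(g_xu)_i\in[0.3,0.7]$, and to zero otherwise.
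- The action $\mathtt{guess}_{x'}$ leads to $\mathsf{goal}$ if $x'=x$, and to $\mathsf{fail}$ otherwise.

This RPOMDP is finite, affine and graph-preserving.

**The robust value is small.** Fix a policy and the matrices. Let $h_x(y)$ be the probability that the policy guesses $x$ when the sensed bits have means $y\in Q_2$. Then $\sum_xh_x\le1$. The matrices preserve volume, so for uniform $u\in Q_1$ the winning probability is
$$\frac1{d|Q_1|}\sum_x\int_{Q_1}h_x(g_xu)\,du\le\frac{|Q_2|}{d|Q_1|}=\frac{2^k}d\le\varepsilon .$$
Hence $V(U)\le\varepsilon$.

**Small priors lose.** Let $\theta$ have $N$ atoms. Put $n=\lfloor(K-2)/k\rfloor$ and $r=k/(\varepsilon\sqrt n)$. For a small enough constant $c>0$, the inequalities $1\le N\le cK^{k/2}$ imply
$$n\ge1,\qquad r\le\tfrac1{10},\qquad N(2r)^k\le\beta .$$
Let $\rho$ be the density of $u+Z_r$, where $u\sim\theta$ is independent of $Z_r$. Lemma 2 applies to the unit vector $f=\sqrt\rho$.

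The point $g_x(u+Z_r)$ has density $\rho_x=\rho\circ g_x^{-1}$. Consider the rule that maps a point $y$ to a label maximizing $\rho_x(y)$. Applied to $g_x(u+Z_r)$, it errs with probability at most
$$\mathbb E\Big[\frac1d\sum_{x\ne x'}\int\sqrt{\rho_x\rho_{x'}}\Big]=(d-1)\|\mathcal A^mf\|_2^2\le\varepsilon/2 .$$
The equality uses the independence of $g_x$ and $g_{x'}$.

The agent senses each coordinate $n$ times and forms the vector $\hat y$ of empirical means. It then draws $Z_r$ and guesses by applying the rule to $\hat y+Z_r$. The play takes $kn+2\le K$ steps. Condition on $u$, the matrices and the label, and put $y=g_xu$. Then
$$\mathrm{TV}(\hat y+Z_r,\;y+Z_r)\le\frac{\mathbb E\|\hat y-y\|_1}{2r}\le\frac k{4r\sqrt n}=\frac\varepsilon4,$$
and $\mathrm{TV}(y+Z_r,\;y+g_xZ_r)\le\varepsilon/4$. The agent thus errs with probability at most $\varepsilon$. ∎

### B.3 Proof of Proposition 1

Modify the RPOMDP of Appendix B.2 as follows. The agent observes the whole state, including $x$. Nature chooses a pair $(u,j)\in Q_1\times\mathbb Z_d$, and $x+j$ takes the role of the label. Thus $\mathtt{sense}_i$ has mean $(g_{x+j}u)_i$. The action $\mathtt{guess}_{x'}$ leads to $\mathsf{goal}$ with probability $1-\varepsilon$ if $x'=x+j$, and with probability $\varepsilon$ otherwise. The remaining probability goes to $\mathsf{fail}$.

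With the transition probabilities as variables, this is a graph-preserving RMDP whose uncertainty set is a union of $d$ polytopes.

Under the uniform prior on $(u,j)$, the label $x+j$ is uniform and independent of $u$, $x$ and the matrices. As before, the guess is correct with probability at most $\varepsilon$. Hence $\underline V\le2\varepsilon$.

Under any finite prior, the label is uniform and independent of $u$ and the matrices, because $x$ is uniform. The agent ignores $x$ and uses the policy of Appendix B.2 for the marginal of $u$, with $K$ large. Hence $\overline V\ge(1-\varepsilon)^2\ge1-2\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## C Convex RMDPs

We prove $\underline V\ge\overline V$, since the reverse inequality always holds. We may assume that $s_I\ne\mathsf{goal}$ and that $U$ is not a singleton. After an affine change of coordinates on its affine hull, $U\subset\mathbb R^n$ contains the unit ball. Fix $\varepsilon\in(0,1)$.

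### C.1 Exits and Plans

An *end component* is a nonempty, strongly connected set of state-action pairs that contains a pair at every successor of its pairs. By graph preservation, end components do not depend on $u$. A pair is *internal* if it lies in an end component, and an *exit* otherwise.

The *classes* are the state sets of the maximal end components and the remaining singletons. Uniformly random internal play stays in its class and almost surely uses each internal pair of that class infinitely often. The goal is a class without exits.

**Lemma 3 (Few exits).** *There is $H$ such that, for all $\pi$ and $u$, more than $H$ exits are played with probability at most $\varepsilon$.*

*Proof.* Give a class the least rank $i\ge0$ such that each of its exits has a successor in a class of rank below $i$.

Suppose that some classes get no rank. Each of them has an exit whose successors are all unranked. These exits and the internal pairs of the unranked classes are closed under successors. A bottom strongly connected component of this set is an end component containing an exit, which is impossible.

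So all classes have ranks, and these are below $|S|$. Each exit lowers the rank with probability at least $\alpha$, with $\alpha$ as in Appendix B.1. After any history, the probability of $|S|$ further exits is therefore at most $1-\alpha^{|S|}$. Iterating gives the lemma. ∎

A *record* is a sequence $h=(e_1,s_1,\dots,e_j,s_j)$ with $j\le H$. Here $s_0=s_I$, each $e_i$ is an exit in the class of $s_{i-1}$, and $s_i$ is a successor of $e_i$. There are finitely many records. Put $t_h(u)=\prod_iT(u)(e_i)(s_i)>0$. Let $\psi_h(u)$ list the transition probabilities of all internal pairs in the classes of $s_0,\dots,s_j$. The map $\psi_h$ is affine.

**Definition 2 (Plan).** A plan has a function $r_{h,e}\colon U\to[0,1]$ for each record $h$ with fewer than $H$ exits and each exit $e$ in its last class. Write $r_h=1$ for the empty record, and $r_h=r_{h',e'}$ for $h=(h',e',s)$. We require:

- (i) $r_{h,e}(u)$ depends on $u$ only through $\psi_h(u)$;
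- (ii) $\sum_er_{h,e}\le r_h$.

The value $\mathrm{val}(r,u)$ is the sum of $r_h(u)t_h(u)$ over the records that end in $\mathsf{goal}$. No measurability is required.

### C.2 Proof of Theorem 3

**From policies to plans.** Given $\pi$, consider the probability in model $u$ that the exits of the play, with their outcomes, begin with $h$, and that the next exit is $e$. Let $r_{h,e}(u)$ be this probability divided by $t_h(u)$.

This quotient is a sum, over finite paths, of products of action probabilities and entries of $\psi_h(u)$. So (i) holds. The exits begin with $h$ with probability $r_h(u)t_h(u)$, which gives (ii). By Lemma 3, $\mathrm{val}(r,u)\ge P^\pi(u)-\varepsilon$.

**One plan for all models.** By (1), every finite $F\subseteq U$ therefore has a plan with value at least $\overline V-2\varepsilon$ on $F$. The plans form a closed subset of a product of copies of $[0,1]$, and each map $r\mapsto\mathrm{val}(r,u)$ is continuous. By Tychonoff's theorem, one plan $r$ has value at least $\overline V-2\varepsilon$ on all of $U$.

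**Smoothing.** Every abelian group has a translation-invariant mean on its bounded real functions [von Neumann, 1929]. For a bounded function $f$ on $\mathbb R^n$ with bounded support, let $\Lambda(f)$ be the mean of $z\mapsto\sum_{i\in\mathbb Z^n}f(z+i)$ on $\mathbb R^n/\mathbb Z^n$. The functional $\Lambda$ is linear, positive and translation-invariant. It gives the indicator of $[0,1)^n$ the value one.

For $0<\kappa<1$, let $\rho$ be the multiple of $\max(0,\kappa-\|z\|)$ with $\Lambda(\rho)=1$. This normalization is possible because a finite sum of translates of that function is at least one on the unit cube. Extend the functions $r_{h,e}$ by zero outside $U$, and define
$$\bar r_{h,e}(u)=\Lambda_z\big[\rho(z)\,r_{h,e}((1-\kappa)u+z)\big]=\Lambda_z\big[\rho(z-(1-\kappa)u)\,r_{h,e}(z)\big].$$

By convexity, $(1-\kappa)u+z\in U$ whenever $\|z\|\le\kappa$. The first expression therefore satisfies (ii). It also satisfies (i), because $\psi_h(u)=\psi_h(u')$ implies $\psi_h((1-\kappa)u+z)=\psi_h((1-\kappa)u'+z)$. The second expression is Lipschitz in $u$, because $\rho$ is Lipschitz.

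The finitely many functions $t_h$ are uniformly continuous. So for small $\kappa$ and all $u\in U$,
$$\mathrm{val}(\bar r,u)\ge\Lambda_z\big[\rho(z)\,\mathrm{val}(r,(1-\kappa)u+z)\big]-\varepsilon\ge\overline V-3\varepsilon .$$
Now mix in, with weight $\varepsilon$, a plan whose functions are positive constants. This gives a continuous, strictly positive plan $\hat r$ with value at least $\overline V-4\varepsilon$ on $U$.

**From the plan to a policy.** The ratio $\hat r_{h,e}/\hat r_h$ is continuous and depends only on $\psi_h(u)$. Since $U$ is compact, it equals $\sigma_{h,e}(\psi_h(u))$ for a uniformly continuous function $\sigma_{h,e}$ on $\psi_h(U)$. By (ii), $\sum_e\sigma_{h,e}\le1$.

Define a policy $\pi_N$ that does the following whenever it reaches a new record $h$ with fewer than $H$ exits.

1. Play internal actions uniformly until each internal pair of the current class has $N$ fresh samples.
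2. Estimate $\psi_h(u)$ from these samples and those collected at earlier records. Let $y$ be the point of $\psi_h(U)$ nearest to the estimate.
3. Select $e$ with probability $\sigma_{h,e}(y)$, move to its state by internal play, and play it.

With the remaining probability, or after $H$ exits, the policy gives up and plays arbitrarily.

As $N\to\infty$, the estimates converge in probability, uniformly in $u$. By induction on $h$, the probability of producing $h$ before giving up converges uniformly to $\hat r_h(u)t_h(u)$. Hence $\underline V\ge\overline V-4\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## D A Stronger Nature

### D.1 Proof of Proposition 2

**Zero stickiness.** Fix $\varepsilon>0$. For each $t\ge0$, choose a finite $F_t\subseteq U$ such that every model has a *rounding* in $F_t$ whose transition distributions differ from its own by at most $\varepsilon2^{-t-1}$ in total variation. Let $\Theta'$ be the set of nature policies that use only $F_t$ at time $t$. It is a product of simplices, and hence compact.

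Nature can simulate any policy privately and play the roundings of its choices. By Kuhn's theorem, this is equivalent to a policy in $\Theta'$. A coupling shows that it changes the reachability probability by at most $\varepsilon$ against every $\pi$.

The game with horizon $K$ and nature restricted to $\Theta'$ is finite, with perfect recall. By the above, its value is at most $\underline V+\varepsilon$. So the policies in $\Theta'$ that hold every $\pi$ to at most $\underline V+\varepsilon$ at horizon $K$ form a nonempty closed set. These sets decrease with $K$. A policy in their intersection shows $\overline V\le\underline V+\varepsilon$.

**Borel priors.** Let $C_K$ be the set of Borel priors $\mu$ with $\int P_K^\pi\,d\mu\le V(U)+1/K$ for all $\pi$. It is nonempty by (2). It is weakly closed because each $P_K^\pi$ is a polynomial in $u$. The sets $C_K$ decrease, and the space of priors is weakly compact. Any $\mu$ in their intersection has $B(\mu)\le V(U)$ by monotone convergence. The reverse inequality holds for every prior. ∎

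### D.2 Proof of Theorem 4

Assume $\varepsilon<1$. The second phase is the RPOMDP of Lemma 1 with $D=1$, except that $\mathsf{goal}$ now has the same outgoing transitions as $s_I$. A winning trial therefore no longer stops the play.

The first phase uses the same actions and has states $\mathsf{rest}$, $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf{won}$. The play starts in $\mathsf{rest}$.

- The action $+$ leads from $\mathsf{rest}$ to $\mathsf{good}$ with probability $\varepsilon$, and otherwise to $\mathsf{bad}$.
- The action $\mathtt{toss}$ keeps $\mathsf{good}$ with probability $1-p$ and $\mathsf{bad}$ with probability $\frac12$. Otherwise these states return to $\mathsf{rest}$.
- The action $-$ leads from $\mathsf{good}$ to $\mathsf{won}$, and from $\mathsf{bad}$ to $\mathsf{fail}$.
- The action $\mathtt{end}$ leads from $\mathsf{won}$ to an absorbing state $\top$, from $\mathsf{rest}$ to the start of the second phase, and from $\mathsf{good}$ and $\mathsf{bad}$ to $\mathsf{fail}$.

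In all other cases, a state of the first phase stays unchanged. The accepting states are $\top$ and $\mathsf{goal}$.

**The robust value is small.** Fix an action sequence and consider its trials in the second phase. If $\sum_t\mathrm{loss}_t=\infty$, this phase almost surely reaches $\mathsf{fail}$. Otherwise, Lemma 1(a) gives $\sum_t\mathrm{win}_t(p)<\infty$ for almost every $p$. By Borel–Cantelli and Fubini, every policy thus visits $\mathsf{goal}$ infinitely often with probability zero, for almost every $p$.

Let $\varphi(p)$ be the probability that the policy reaches $\top$. For a fixed action sequence, this probability is a polynomial determined by the prefix up to the first $\mathtt{end}$, or zero if there is none. So $\varphi$ is continuous, by dominated convergence.

At $p=\frac12$, the probabilities of $\mathsf{good}$ and $\mathsf{bad}$ stay in the ratio $\varepsilon:(1-\varepsilon)$ during the first phase. Hence so do those of $\mathsf{won}$ and $\mathsf{fail}$, and $\varphi(\frac12)\le\varepsilon$. Letting $p$ tend to $\frac12$ outside the exceptional null set gives $V(U)\le\varepsilon$.

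**Every prior loses.** Given $\mu$ and $\zeta>0$, choose $r>0$ with $\mu((\frac12-r,\frac12))\le\zeta$. Play the block $(+,\mathtt{toss}^n,-)$ exactly $R=\lceil2^n/n\rceil$ times, and then play $\mathtt{end}$.

From $\mathsf{rest}$, one block leads to $\mathsf{won}$ with probability $\varepsilon(1-p)^n$, to $\mathsf{fail}$ with probability $(1-\varepsilon)2^{-n}$, and otherwise back to $\mathsf{rest}$. As $n\to\infty$, we have $R2^{-n}\to0$ and $R(\frac12+r)^n\to\infty$. So the play reaches $\top$ with probability tending to one, uniformly for $p\le\frac12-r$. For $p=\frac12$, it enters the second phase with probability tending to one.

In the second phase, play the stages of Appendix A.3 for infinitely many dyadic intervals that all contain $\frac12$ and have total length at most $\zeta^2$. By (3), this phase reaches $\mathsf{fail}$ with probability at most $\zeta+6\zeta^2$. By (4), at $p=\frac12$ the probability that all stages from some point on have neither a win nor a loss is zero. Unless it fails, the play therefore almost surely visits $\mathsf{goal}$ infinitely often.

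Letting $n\to\infty$ and then $\zeta\to0$ gives $B(\mu)=1$. ∎
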